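# CONVERGENCE AND IMPOSSIBILITY THEOREMS FOR HIERARCHICAL VARIATIONAL INEQUALITIES OVER COMMON FIXED POINTS WITHOUT STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly smooth Banach space, viscosity iteration solves the variational inequality of a contraction over the fixed points of one nonexpansive mapping. We show that for two mappings there may be no method at all. For a uniformly smooth norm on $\ell_2$, arbitrarily close to the Hilbert norm, no measurable procedure finds the common fixed point of every pair of nonexpansive retractions having exactly one. Randomization and nested limits do not help. We also construct an iteration for countable families in separable reflexive spaces with a uniformly Gâteaux differentiable norm and normal structure. It converges strongly to the solution, whenever one exists, under a geometric condition implied by strict convexity and also by Opial's condition. Consequently, for a separable uniformly smooth space $E$ and $1<p<\infty$, the problem is solvable by iteration in $L^p([0,1];E)$ if and only if $E$ is strictly convex.

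**Keywords.** Hierarchical variational inequality; Nonexpansive mapping; Common fixed point; Strict convexity; Borel measurability.

**2020 Mathematics Subject Classification.** 47H09, 47J20, 47J25, 46B20, 03E15.

## 1. Introduction

Throughout this paper, $X$ is a real separable Banach space and $C\subset X$ is nonempty, closed and convex. For $x\in X$, let $J(x)$ be the set of all $j\in X^*$ with $\langle x,j\rangle=\|x\|^2=\|j\|^2$. The space is smooth when $J$ is single-valued. Its norm is uniformly Gâteaux differentiable when, for every $v\in X$,
$$\sup_{\|x\|=1}\big(\|x+tv\|+\|x-tv\|-2\big)=o(t)\quad\text{as }t\to0^+. \tag{1.1}$$
It is uniformly smooth when (1.1) holds uniformly for $\|v\|\le1$, and strictly convex when its unit sphere contains no segment. Segments are always understood to be nondegenerate.

Let $X$ be smooth. Let $T_1,T_2,\dots:C\to C$ be nonexpansive, that is, $1$-Lipschitz, with $\mathscr F=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. The hierarchical variational inequality (HVI) asks for $x^*\in\mathscr F$ such that
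$$\langle f(x^*)-x^*,J(p-x^*)\rangle\le0,\quad\forall p\in\mathscr F. \tag{1.2}$$
It has at most one solution. If $\mathscr F$ is a single point, that point is the solution.

Ceng, Wen and Yao [6] study (1.2) on a subspace $C$, with $f-A$ in place of $f-I$, where $A$ is a strongly positive linear operator with coefficient $\bar\gamma>\alpha$. Their problem is (1.2) for the mapping $I-\rho(A-f)$, which is a contraction for small $\rho>0$ by [6, Proposition 2.5].

For a single mapping in a uniformly smooth space, the viscosity method solves (1.2); see Reich [19] and Xu [24]. Families are usually reduced to this case. In a strictly convex space, $\mathscr F$ is the fixed point set of Bruck's average $\sum_i2^{-i}T_i$ [4] and of a $W$-mapping [20]. This fact underlies the convergence theorems for general families in [1, 2, 7]. For commuting families, strict convexity has been avoided under other hypotheses, such as compactness of $C$, by Ishikawa [14] and Suzuki [21, 22].

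Theorem 3.1 of [6] assumes neither strict convexity nor commutativity. It holds in reflexive spaces with a uniformly Gâteaux differentiable norm and normal structure. However, it requires the $T_i$ to converge, with summable variation, to a mapping $T$ with $\mathrm{Fix}(T)=\mathscr F$. The reduction to one mapping is thus part of the hypothesis. This leaves the following question.

*Can the HVI for an arbitrary family be solved, by any scheme, in spaces that are not strictly convex?*

In this paper, we prove three results on this question.

(i) In general the answer is negative, even for two mappings with a unique common fixed point. It suffices to stretch the unit ball of a Hilbert space by an arbitrarily short segment. The resulting space is uniformly smooth, yet no measurable procedure approximates the common fixed point to a fixed accuracy for all such pairs (Theorem 4.1 and Corollary 4.1).

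(ii) In the separable spaces of [6, Theorem 3.1], a new iteration finds the solution for every countable family for which it exists, provided that the space has the property (O) of Definition 2.1 (Theorem 3.1). This property follows from Opial's condition. It therefore holds in the spaces of [6, Theorem 3.2], which need not be strictly convex.

(iii) For $L^p([0,1];E)$, with $E$ separable and uniformly smooth and $1<p<\infty$, these are the only two possibilities, and strict convexity of $E$ decides between them. A similar dichotomy holds for smooth norms of revolution on $\mathbf R\times\ell_2$ (Theorem 4.3).

Several ingredients have earlier sources. Nonconvex graphs appear as fixed point sets in DeMarr [10]. The impossibility of a Borel choice of the unique branch of a tree is classical; see [15, 3]. We include a proof of the form we need. Our iteration uses the sets of the shrinking projection method [23], and its analysis uses an asymptotic center argument going back to [19]. Nested limits as a measure of difficulty appear in Hansen [13]. The closest negative results known to us are those of Neumann [18] on the computability of fixed points. They rule out effective error bounds in settings where convergent iterations exist, whereas our results rule out convergence itself.

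## 2. Preliminaries

We write $d(x,K)$ for the distance from $x$ to a set $K$, and $\mathbf N=\{0,1,2,\dots\}$. A retraction $T:C\to C$ is *sunny* if $T(Tx+t(x-Tx))=Tx$ whenever $t\ge0$ and the argument lies in $C$.

The space $X$ has *normal structure* if every bounded convex set $K$ with more than one point contains a point $x$ with $\sup_{y\in K}\|x-y\|<\operatorname{diam}K$. A semigroup is *left reversible* if any two of its right ideals intersect. Commutative semigroups and groups are examples.

**Proposition 2.1.** [16, 17] *Let $X$ be reflexive with normal structure, and let $Z\subset X$ be nonempty, bounded, closed and convex. Every nonexpansive self-mapping of $Z$ has a fixed point. More generally, every left reversible semigroup of such mappings has a common fixed point.*

A norm $N$ on $\mathbf R^2$ is *absolute* if $N(s,t)=N(|s|,|t|)$. Such a norm is nondecreasing in $|s|$ and in $|t|$. We denote by $\mathbf R\oplus_NE$ the space $\mathbf R\times E$ with the norm $N(s,\|y\|)$. The following facts are standard; see [11], and apply Day's theorems [8, 9] to the dual spaces for (ii).

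**Proposition 2.2.** *Let $E$ be a Banach space and $1<p<\infty$.*

(i) *If $E$ is uniformly smooth, then it is reflexive and has normal structure.*

(ii) *If $E$ is uniformly smooth and $N$ is a smooth absolute norm, then $L^p([0,1];E)$, $\ell_p(E)$ and $\mathbf R\oplus_NE$ are uniformly smooth.*

(iii) *If $E$ is strictly convex, then so is $L^p([0,1];E)$.*

**Proposition 2.3.** (Lusin–Souslin, [15, Theorem 13.7]) *Every Borel subset of a Polish space is the image of a closed subset of $\mathbf N^{\mathbf N}$ under a continuous injection.*

The *asymptotic center* in $C$ of a bounded sequence $\{z_k\}$ is the set of minimizers over $C$ of $y\mapsto\limsup_k\|z_k-y\|$.

**Definition 2.1.** The space $X$ has *property (O)* if, for every closed convex set $C\subset X$ and every weakly convergent sequence in $C$, the asymptotic center in $C$ contains no segment parallel to a segment of the unit sphere.

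Strictly convex spaces have (O) trivially. Opial's condition says that $z_k\rightharpoonup z$ implies $\limsup_k\|z_k-z\|<\limsup_k\|z_k-y\|$ for all $y\neq z$. The asymptotic center is then $\{z\}$, so (O) holds. Spaces with a weakly sequentially continuous duality mapping satisfy Opial's condition [12].

We next specify what is meant by a method. Fix $C$ and $\alpha$. A *problem* is a sequence $P=(f,T_1,T_2,\dots)$ as in the Introduction. Every set $\mathscr Q$ of problems carries the $\sigma$-algebra generated by the *evaluations*
$$P\mapsto f(x),\qquad P\mapsto T_ix\qquad(x\in C,\ i\ge1).$$
A *measurable method* for $\mathscr Q$ is a product-measurable mapping $\Gamma:\Omega\times\mathscr Q\to X$. Here $(\Omega,\mathbb P)$ is a probability space that models random choices.

This notion is very broad. Since $C$ is separable and the data are continuous, $(P,x)\mapsto T_ix$ and $(P,x)\mapsto f(x)$ are jointly measurable. Hence evaluation at adaptively chosen points preserves measurability. So do Borel operations, and so do strong and weak limits of sequences. In particular, the notion covers implicit steps obtained by Picard iteration, limits of iterations, and limits nested to any countable depth.

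If $C$ is a closed subspace, let $\mathscr Q_0(C)$ be the set of pairs $(T_1,T_2)$ of sunny nonexpansive retractions of $C$ that have exactly one common fixed point $x^*$, with $\|x^*\|\le1$. We regard such a pair as the problem $(0,T_1,T_2,T_2,\dots)$. Its solution is $x^*$.

**Definition 2.2.** (i) The HVI is *solvable by iteration* in $X$ if, for all $C$ and $\alpha$, there are mappings $P\mapsto x_n(P)$ with two properties. Each $x_n$ is a Borel function of finitely many evaluations, and $x_n(P)\to x^*$ strongly whenever $P$ has a solution $x^*$.

(ii) The HVI is *strongly unsolvable* in $X$ if some closed subspace $C$ has the following property. For every measurable method $\Gamma$ for $\mathscr Q_0(C)$ and every $\delta>0$, there is $P\in\mathscr Q_0(C)$ whose solution $x^*$ satisfies
$$\mathbb P\big\{\omega:\|\Gamma(\omega,P)-x^*\|<\tfrac14\big\}<\delta .$$

The two properties exclude each other, because $\lim_nx_n$ in (i) is a measurable method.

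## 3. An iterative algorithm and convergence criteria

In this section, $X$ is reflexive with normal structure, $\mathscr F\ne\emptyset$, and we assume:

**(H)** $X$ has property (O), or the semigroup generated by the $T_i$ is left reversible.

Fix a sequence $\{y_j\}_{j\ge1}$ in $C$ all of whose tails are dense in $C$. For $y,z\in C$, put
$$h(y,z)=\max_{0\le t\le1}\Big\{\big(1+t(1-\alpha)\big)\|z-y\|-\|z-y+t(f(y)-y)\|\Big\}.$$
This function is continuous and nonnegative. Its two terms are $2$- and $3$-Lipschitz in $y$, respectively, so
$$|h(y,z)-h(y',z)|\le5\|y-y'\|. \tag{3.1}$$
For $n\ge1$, define
$$\begin{cases}
E_n=\{z\in C:\ \|T_iy_j-z\|<\|y_j-z\|+\frac1n\ \text{ for }1\le i,j\le n\},\\[2pt]
K_{j,n}=\{z\in C:\ h(y_j,z)<10\,d(y_j,E_n)+\frac1j\},\quad 1\le j\le n,\\[2pt]
m(n)=\max\{0\le m\le n:\ E_n\cap K_{1,n}\cap\dots\cap K_{m,n}\ne\emptyset\},\\[2pt]
x_n=\text{the first term of }\{y_l\}\text{ in }E_n\cap K_{1,n}\cap\dots\cap K_{m(n),n}.
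\end{cases}\tag{3.2}$$

The sets $E_n$ decrease and contain $\mathscr F$. All the sets in (3.2) are relatively open in $C$, so $x_n$ is well defined. Their nonemptiness and the distances $d(y_j,E_n)$ are determined by the points $y_l$ that they contain. Thus $x_n$ is a Borel function of the vectors $T_iy_j$ and $f(y_j)$ with $i,j\le n$.

A set $K_{j,n}$ may wrongly exclude the solution. We shall see that, for each $j$, this happens for only finitely many $n$. This is why (3.2) gives priority to small $j$.

**Lemma 3.1.** *Let $\{z_k\}$ be bounded, with $z_k\in E_{n_k}$ and $n_k\to\infty$. Along a subsequence, $r(y)=\lim_k\|z_k-y\|$ exists for every $y\in X$, and $r$ attains its minimum over $C$ at a point of $\mathscr F$.*

*Proof.* By reflexivity and separability, we may assume that $\{z_k\}$ converges weakly and that $r$ exists on $X$. The function $r$ is convex, continuous and coercive. Hence its set $Z$ of minimizers over $C$ is nonempty, bounded, closed and convex.

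The definition of $E_n$ gives $r(T_iy_j)\le r(y_j)$ for all $i,j$. By density, $r(T_iy)\le r(y)$ for all $y\in C$. Therefore $T_i(Z)\subset Z$ for every $i$. In the left reversible case, Proposition 2.1 finishes the proof.

Suppose that $X$ has (O). By Proposition 2.1, the nonexpansive self-mapping $\sum_i2^{-i}T_i$ of $Z$ has a fixed point $p$. Take $q\in\mathscr F$. We may assume that $q\neq p$. For $j\in J(p-q)$,
$$\|p-q\|^2=\sum_i2^{-i}\langle T_ip-q,j\rangle,\qquad\langle T_ip-q,j\rangle\le\|T_ip-q\|\,\|p-q\|\le\|p-q\|^2 .$$
Hence $\langle T_ip-q,j\rangle=\|p-q\|^2$ for every $i$. It follows that all convex combinations of $p-q$ and $T_ip-q$ have norm $\|p-q\|$.

If $T_ip\ne p$, then the segment $[p,T_ip]\subset Z$ is parallel to a segment of the unit sphere. This contradicts (O), and so $p\in\mathscr F$. □

**Lemma 3.2.** *For $y\in C$, the nondecreasing limit $\varrho(y)=\lim_nd(y,E_n)$ satisfies*
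$$\varrho(y)\le d(y,\mathscr F)\le2\varrho(y).$$

*Proof.* The first inequality follows from $\mathscr F\subset E_n$. For the second, choose $z_n\in E_n$ with $\|z_n-y\|\to\varrho(y)$. Let $r$ and its minimizer $p\in\mathscr F$ be given by Lemma 3.1. Then
$$\|y-p\|\le r(y)+r(p)\le2r(y)=2\varrho(y).\qquad\square$$

**Theorem 3.1.** *Let $X$ be a separable reflexive Banach space with a uniformly Gâteaux differentiable norm and normal structure. Let $\{T_i\}$ be a countable family of nonexpansive self-mappings of $C$, let $f:C\to C$ be a contraction with coefficient $\alpha$, and assume (H). If (1.2) has a solution $x^*$, then the sequence (3.2) converges strongly to $x^*$.*

*Proof.* First, we show that $m(n)\to\infty$. For $p\in\mathscr F$, write
$$f(p)-p=(f(p)-f(x^*))+(f(x^*)-x^*)+(x^*-p).$$
Together with (1.2), this gives
$$\langle f(p)-p,J(x^*-p)\rangle\ge(1-\alpha)\|x^*-p\|^2 .$$
Pairing $x^*-p+t(f(p)-p)$ with $J(x^*-p)$, we obtain $h(p,x^*)=0$. By (3.1) and Lemma 3.2,
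$$h(y_j,x^*)\le5\,d(y_j,\mathscr F)\le10\varrho(y_j).$$
Thus, for each fixed $j$, we have $x^*\in K_{j,n}$ for all large $n$. Since $x^*\in E_n$ for all $n$, we get $m(n)\to\infty$.

Next, let $p\in\mathscr F$ and $j\le m(n)$. Since $x_n\in K_{j,n}$ and $p\in E_n$, (3.1) yields
$$h(p,x_n)\le15\|y_j-p\|+\tfrac1j .$$
Every tail of $\{y_j\}$ is dense, and so
$$\lim_{n\to\infty}h(p,x_n)=0,\quad\forall p\in\mathscr F. \tag{3.3}$$
Taking $t=1$ in the definition of $h$ gives
$$(1-\alpha)\|x_n-p\|\le h(p,x_n)+\|f(p)-p\|.$$
Hence $\{x_n\}$ is bounded.

Now take any subsequence of $\{x_n\}$. Lemma 3.1 provides a further subsequence $\{z_k\}$, its function $r$, and a point $p\in\mathscr F$ minimizing $r$ over $C$. Put $v=f(p)-p$, and let $0<t\le1$. Since $p+tv\in C$, we have $r(p+tv)\ge r(p)$. By (3.3), we have $r(p-tv)\ge(1+t(1-\alpha))r(p)$. Therefore
$$r(p+tv)+r(p-tv)-2r(p)\ge t(1-\alpha)r(p).$$
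If $r(p)>0$, then (1.1), applied at the unit vectors $(z_k-p)/\|z_k-p\|$, shows that the left side is $o(t)$. This is impossible. Hence $r(p)=0$, that is, $z_k\to p$.

Finally, (3.3) applied to $x^*\in\mathscr F$ gives $h(x^*,p)=0$. Thus
$$\|p-x^*+t(f(x^*)-x^*)\|\ge(1+t(1-\alpha))\|p-x^*\|,\quad0\le t\le1 .$$
If $p\ne x^*$, differentiation at $t=0$ gives
$$\langle f(x^*)-x^*,J(p-x^*)\rangle\ge(1-\alpha)\|p-x^*\|^2>0,$$
contrary to (1.2). So every subsequence of $\{x_n\}$ has a further subsequence converging to $x^*$, and $x_n\to x^*$. □

A common fixed point can be found even when (1.2) has no solution. Smoothness is not needed for this.

**Theorem 3.2.** *Let $X$ be separable and reflexive with normal structure, let $\mathscr F\neq\emptyset$, and assume (H). Let $j(0,n)$ be the least $j$ with $d(y_j,E_n)\le1$. Recursively, let $j(m+1,n)$ be the least $j$ with*
$$d(y_j,E_n)\le2^{-m-1}\quad\text{and}\quad\|y_j-y_{j(m,n)}\|<3\cdot2^{-m}.$$
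*Then $y_{j(n,n)}$ converges strongly to a point of $\mathscr F$.*

*Proof.* The indices $j(m,n)$ exist by density. Define indices $j(m)$ by the same recursion, with $\varrho$ in place of $d(\cdot,E_n)$. They exist because $\varrho\le d(\cdot,\mathscr F)$ and, by Lemma 3.2, $d(y_{j(m)},\mathscr F)\le2\cdot2^{-m}$. The sequence $\{y_{j(m)}\}$ is Cauchy, and its limit $p$ lies in $\mathscr F$.

Since $d(\cdot,E_n)$ increases to $\varrho$, induction on $m$ shows that $j(m,n)=j(m)$ for all large $n$. For such $n\ge m$, both $y_{j(n,n)}$ and $p$ lie within $6\cdot2^{-m}$ of $y_{j(m)}$. Hence $y_{j(n,n)}\to p$. □

**Remark 3.1.** The existence of a solution must be assumed in Theorem 3.1. If $X$ is not strictly convex, there are $e$ and $d\ne0$ with $\|e+td\|=1$ for $|t|\le1$. By convexity and homogeneity,
$$\|ae+bd\|\ge|a|\ \text{ for all }a,b\in\mathbf R,\quad\text{with equality if }|b|\le|a|. \tag{3.4}$$
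Put $a(x)=\langle x,J(e)\rangle$, $T_1x=a(x)e$ and $T_2x=a(x)e+\big||a(x)|-1\big|\,d$. These mappings are nonexpansive, and $\mathscr F=\{e,-e\}$. For $f=0$, (1.2) has no solution.

**Remark 3.2.** The main case of Theorem 3.1 is that of arbitrary families in Opial spaces, where $\mathscr F$ may be disconnected. The left reversible case can also be reduced to one mapping, in the spirit of [4, 5].

Indeed, let $R_1,R_2,\dots$ list the mappings obtained from $I$ and the $T_i$ by compositions and midpoints, and put $S=\sum_l2^{-l}R_l$. Suppose that $Sx=x$. The closure of $\{R_lx\}$ is bounded, convex and invariant, so it contains some $q\in\mathscr F$. From
$$\|x-q\|\le\sum_l2^{-l}\|R_lx-q\|,\qquad\|R_lx-q\|\le\|x-q\|,$$
we get $\|R_lx-q\|=\|x-q\|$ for all $l$. Hence $x=q$, and $\mathrm{Fix}(S)=\mathscr F$.

## 4. Impossibility theorems and exact criteria

Enumerate the nonempty finite sequences of natural numbers, without repetition, as $s^0,s^1,\dots$. Write $|s|$ for the length of $s$, and $s\prec\sigma$ if $s$ is an initial segment of $\sigma\in\mathbf N^{\mathbf N}$. For $\tau\in\{0,1\}^{\mathbf N}$, put
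$$[\tau]=\{\sigma\in\mathbf N^{\mathbf N}:\ \tau_j=0\text{ whenever }s^j\prec\sigma\}.$$
Thus $\tau$ lists forbidden initial segments.

**Lemma 4.1.** *For every Borel function $g:\{0,1\}^{\mathbf N}\to\mathbf N$, there is $\tau$ such that $[\tau]$ has exactly one element $\sigma$, and $\sigma_0=g(\tau)$.*

*Proof.* By Proposition 2.3, there are closed sets $G_n\subset\mathbf N^{\mathbf N}$ and continuous bijections $\theta_n:G_n\to g^{-1}(n)$. The set
$$G=\big\{\big(\theta_n(\beta),(n,\beta_0,\beta_1,\dots)\big):\ n\in\mathbf N,\ \beta\in G_n\big\}$$
is closed in $\{0,1\}^{\mathbf N}\times\mathbf N^{\mathbf N}$. For every $\tau$, there is exactly one $\sigma$ with $(\tau,\sigma)\in G$, and it satisfies $\sigma_0=g(\tau)$.

Define $\tau$ recursively. Put $\tau_j=0$ if some $(\tau',\sigma')\in G$ satisfies $s^j\prec\sigma'$ and $\tau'_i=\tau_i$ for all $i<j$. Otherwise, put $\tau_j=1$.

If $(\tau,\sigma)\in G$, this pair shows that $\tau_j=0$ whenever $s^j\prec\sigma$. Hence $\sigma\in[\tau]$.

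Conversely, let $\sigma\in[\tau]$, and let $s^{j_k}$ be its initial segment of length $k$. Then $j_k\to\infty$ and $\tau_{j_k}=0$. The corresponding pairs $(\tau',\sigma')\in G$ converge to $(\tau,\sigma)$. Since $G$ is closed, $(\tau,\sigma)\in G$. □

**Lemma 4.2.** *Let $C$ be a closed subspace of $X$. Suppose that there are points $a_\sigma\in C$, for $\sigma\in\mathbf N^{\mathbf N}$, and pairs $P_\tau=(T_1^\tau,T_2^\tau)$ of sunny nonexpansive retractions of $C$, for $\tau\in\{0,1\}^{\mathbf N}$, such that:*

(i) *$\|a_\sigma\|\le1$, and $\|a_\sigma-a_{\sigma'}\|\ge\frac12$ whenever $\sigma_0\ne\sigma'_0$;*

(ii) *$\mathrm{Fix}(T_1^\tau)\cap\mathrm{Fix}(T_2^\tau)=\{a_\sigma:\sigma\in[\tau]\}$;*

(iii) *$\tau\mapsto T_i^\tau x$ is Borel for each $x\in C$ and $i=1,2$.*

*Then the HVI is strongly unsolvable in $X$.*

*Proof.* Let $\Gamma$ be a measurable method for $\mathscr Q_0(C)$, and let $\delta>0$. Let $V_n$ be the union of the open balls of radius $\frac14$ about the points $a_\sigma$ with $\sigma_0=n$. By (i), the sets $V_n$ are pairwise disjoint.

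Let $D$ be the set of all $\tau$ for which $[\tau]$ is a singleton, with the trace of the Borel $\sigma$-algebra. By (i)–(iii), $\tau\mapsto P_\tau$ maps $D$ measurably into $\mathscr Q_0(C)$. Hence the functions
$$\pi_n(\tau)=\mathbb P\{\omega:\Gamma(\omega,P_\tau)\in V_n\}$$
are measurable on $D$.

Choose Borel sets $B_n$ with $B_n\cap D=\{\pi_n<\delta\}$. They cover $D$, because $\sum_n\pi_n\le1$. Let $g(\tau)$ be the least $n$ with $\tau\in B_n$, and put $g(\tau)=0$ if there is none. Then $g$ is Borel.

Lemma 4.1 gives $\tau\in D$ with $[\tau]=\{\sigma\}$ and $\sigma_0=g(\tau)$. The solution of $P_\tau$ is $a_\sigma$, and
$$\mathbb P\big\{\omega:\|\Gamma(\omega,P_\tau)-a_\sigma\|<\tfrac14\big\}\le\pi_{g(\tau)}(\tau)<\delta .\qquad\square$$

The first impossibility theorem applies when the unit sphere contains a cylinder over the sphere of an infinite-dimensional subspace.

**Theorem 4.1.** *Suppose that $X$ contains an infinite-dimensional closed subspace $Y$ and a vector $d\ne0$ such that*
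$$\|y+td\|=\|y\|\quad\text{whenever }y\in Y\text{ and }|t|\le\|y\|. \tag{4.1}$$
*Then the HVI is strongly unsolvable in $X$, with $C=Y\oplus\mathbf Rd$.*

*Proof.* By (4.1), $d\notin Y$. By convexity, $\|y+td\|\ge\|y\|$ for all $y\in Y$ and $t\in\mathbf R$.

Choose unit vectors $e_n\in Y$, $n\in\mathbf N$, with $\|e_n-e_m\|\ge1$ for $n\ne m$, and put
$$a_\sigma=7\sum_{i=0}^\infty8^{-i-1}e_{\sigma_i}.$$
Then $\|a_\sigma\|\le1$. If $\sigma$ and $\sigma'$ first differ at the index $i$, then
$$5\cdot8^{-i-1}\le\|a_\sigma-a_{\sigma'}\|\le2\cdot8^{-i}. \tag{4.2}$$
This proves (i) of Lemma 4.2. It also shows that $\Sigma=\{a_\sigma:\sigma\in\mathbf N^{\mathbf N}\}$ is complete, hence closed.

For $j\in\mathbf N$ and $y\in Y$, put $\Sigma_j=\{a_\sigma:s^j\prec\sigma\}$ and
$$\psi_j(y)=\max\{0,\ 8^{-j-|s^j|}-d(y,\Sigma_j)\}.$$
By (4.2), $\psi_j(a_\sigma)>0$ if and only if $s^j\prec\sigma$. Therefore the function
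$$\varphi_\tau(y)=\max\Big\{d(y,\Sigma),\ \sup_j\tau_j\psi_j(y)\Big\}$$
is $1$-Lipschitz on $Y$, and its zero set is $\{a_\sigma:\sigma\in[\tau]\}$. Since $\psi_j\le8^{-j}$, the value $\varphi_\tau(y)$ depends continuously on $\tau$.

Define mappings on $C$ by
$$T_1^\tau(y+td)=y,\qquad T_2^\tau(y+td)=y+\varphi_\tau(y)\,d .$$
For $x=y+td$ and $x'=y'+t'd$, condition (4.1) gives
$$\|T_i^\tau x-T_i^\tau x'\|=\|y-y'\|\le\|x-x'\|,\quad i=1,2 .$$
Each mapping sends every line $y+\mathbf Rd$ to a single point of that line, so it is a sunny retraction. The common fixed points are exactly the zeros of $\varphi_\tau$ in $Y$. Thus (ii) and (iii) of Lemma 4.2 hold. □

**Corollary 4.1.** *Let $\varepsilon>0$. Give $X=\mathbf R\times\ell_2$ the norm whose unit ball is the sum of the Hilbert unit ball and the segment $[-\varepsilon,\varepsilon]\times\{0\}$. This norm is uniformly smooth and within a factor $1+\varepsilon$ of the Hilbert norm, and the HVI is strongly unsolvable in $X$, with $C=X$.*

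*Moreover, every separable infinite-dimensional uniformly smooth space has an equivalent uniformly smooth norm for which the HVI is strongly unsolvable.*

*Proof.* Let $N$ be the norm on $\mathbf R^2$ whose unit ball is the sum of the Euclidean disc and $[-\varepsilon,\varepsilon]\times\{0\}$. It is smooth, absolute, and within a factor $1+\varepsilon$ of the Euclidean norm. Also, $N(s,1)=1$ for $|s|\le\varepsilon$.

If $Y$ is infinite-dimensional and uniformly smooth, then $\mathbf R\oplus_NY$ is uniformly smooth by Proposition 2.2. It satisfies (4.1) with $d=(\varepsilon,0)$. Take $Y=\ell_2$ for the first assertion, and a closed hyperplane of the given space for the second. □

**Remark 4.1.** (i) These spaces satisfy all the geometric hypotheses of [6, Theorem 3.1]. So the assumptions made there on the family cannot simply be dropped, whichever measurable scheme is used.

(ii) The mappings in Theorem 4.1 satisfy $T_1T_2=T_1$ and $T_2T_1=T_2$. They form the smallest semigroup that is not left reversible.

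(iii) When $C=X$, the operators $\mathscr A_i=I-T_i$ are $m$-accretive, with resolvents $(I+r\mathscr A_i)^{-1}=(I+rT_i)/(1+r)$. Hence Corollary 4.1 also applies to finding the unique common zero of two $m$-accretive operators from their resolvents.

(iv) For deterministic procedures, Theorem 4.1 needs no regularity of the individual steps. For fixed $x$, the vector $T_i^\tau x$ takes only countably many values as $\tau$ varies. A procedure that stops after finitely many evaluations, each chosen from the previous answers by an arbitrary rule, therefore has countably many possible runs. Each run occurs on a Borel set of $\tau$. Its output is thus measurable on $D$, and so are nested limits of such outputs. The proof of Lemma 4.2 uses nothing more.

In Lebesgue–Bochner spaces, a single segment on the sphere of the target space has the same effect.

**Theorem 4.2.** *Let $E$ be a separable Banach space that is not strictly convex, and let $1<p<\infty$. Then the HVI is strongly unsolvable in $L^p([0,1];E)$.*

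*Proof.* Choose $e,d\in E$ as in (3.4). They are linearly independent.

Up to a null set, partition $[0,1]$ into intervals of positive length of three kinds: $I_k$ for $k\ge1$, $A_s$ for $|s|\ge1$, and $B_s$ for $|s|\ge2$. Here $s$ ranges over finite sequences of natural numbers, and $I_1=[0,\frac12]$.

On $I_k$, with normalized Lebesgue measure, index the Walsh system as $\{w_s:|s|=k\}$. This is a complete orthonormal system of functions with values $\pm1$. For $u\in L^p[0,1]$ and $|s|=k$, put
$$c_s(u)=\frac1{|I_k|}\int_{I_k}uw_s .$$
Let $s^-$ denote $s$ with its last term removed. Let $Y$ consist of all $u\in L^p[0,1]$ such that
$$u=c_s(u)\ \text{ a.e. on each }A_s,\qquad u=c_{s^-}(u)-c_s(u)\ \text{ a.e. on each }B_s. \tag{4.3}$$
The functionals $c_s$ are continuous, so $Y$ is a closed subspace. Hence so is
$$C=\{ue+vd:\ u\in Y,\ v\in L^p[0,1]\}\subset L^p([0,1];E).$$

For $\tau\in\{0,1\}^{\mathbf N}$ and $\xi\in[0,1]$, define
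$$Z_\tau(\xi)=\begin{cases}\{-1,1\},&\xi\in I_k,\\ \{0,1-\tau_j\},&\xi\in A_{s^j},\\ \{0,1\},&\xi\in B_s.\end{cases}$$
Let $(\Phi_\tau u)(\xi)$ be the distance from $u(\xi)$ to $Z_\tau(\xi)$, and put
$$T_1^\tau(ue+vd)=ue,\qquad T_2^\tau(ue+vd)=ue+(\Phi_\tau u)\,d .$$
Pointwise, $|\Phi_\tau u-\Phi_\tau u'|\le|u-u'|$. By (3.4), both mappings are nonexpansive self-mappings of $C$. They preserve $u$ and do not depend on $v$, so they are sunny retractions. By dominated convergence, their values depend continuously on $\tau$.

It remains to identify the common fixed points. They are the functions $ue$ with $u\in Y$ and $u(\xi)\in Z_\tau(\xi)$ a.e. For such $u$, the conditions on the sets $A_s$ give $c_s(u)\in\{0,1\}$. Since $|u|=1$ on $I_k$, Parseval's identity gives
$$\sum_{|s|=k}c_s(u)^2=1 .$$
Thus exactly one sequence $s(k)$ of length $k$ has coefficient $1$, and $u=w_{s(k)}$ on $I_k$.

The conditions on the sets $B_s$ give $c_{s^-}(u)\ge c_s(u)$. So the $s(k)$ are the initial segments of one sequence $\sigma$. The conditions on the sets $A_s$ then give $\sigma\in[\tau]$.

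Conversely, for any $\sigma$, let $u_\sigma$ equal $w_s$ on $I_{|s|}$ for each $s\prec\sigma$, and extend it by (4.3). Then $|u_\sigma|\le1$ and $u_\sigma\in Y$. If $\sigma\in[\tau]$, then $u_\sigma(\xi)\in Z_\tau(\xi)$ a.e. Hence (ii) of Lemma 4.2 holds with $a_\sigma=u_\sigma e$.

Finally, if $\sigma_0\ne\sigma_0'$, then $|u_\sigma-u_{\sigma'}|=2$ on half of $I_1$. Therefore $\|a_\sigma-a_{\sigma'}\|\ge2\cdot4^{-1/p}\ge\frac12$, and Lemma 4.2 applies. □

Combining the two sections gives exact criteria in two classes of spaces.

**Theorem 4.3.** *Let $E$ be a separable uniformly smooth Banach space.*

(a) *Let $X=L^p([0,1];E)$, where $1<p<\infty$. If $E$ is strictly convex, the HVI is solvable by iteration in $X$. Otherwise, it is strongly unsolvable.*

(b) *Let $E$ be infinite-dimensional and satisfy Opial's condition. Let $X=\mathbf R\oplus_NE$, where $N$ is a smooth absolute norm with $N(0,1)=1$. If $N(s,1)>1$ for all $s>0$, the HVI is solvable by iteration in $X$. Otherwise, it is strongly unsolvable.*

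*In both classes, solvability by iteration is equivalent to property (O).*

*Proof.* By Proposition 2.2, $X$ is uniformly smooth, reflexive and has normal structure. So Theorem 3.1 gives solvability by iteration whenever $X$ has (O).

(a) If $E$ is strictly convex, then so is $X$, and (O) holds. Otherwise, Theorem 4.2 applies.

(b) If $N(s,1)=1$ for some $s>0$, then (4.1) holds with $Y=\{0\}\times E$ and $d=(s,0)$. So Theorem 4.1 applies.

Suppose instead that $N(s,1)>1$ for all $s>0$. Let $(s_k,y_k)\rightharpoonup0$ and $(s,y)\ne0$. Put $a=\limsup_k\|y_k\|$ and $b=\limsup_k\|y_k-y\|$. Since $s_k\to0$,
$$\limsup_k\|(s_k,y_k)\|=a,\qquad\limsup_k\|(s_k,y_k)-(s,y)\|=N(s,b).$$
If $y\ne0$, then $N(s,b)\ge b>a$ by Opial's condition in $E$. If $y=0$, then $s\ne0$ and $N(s,b)=N(s,a)>a$. Thus $X$ satisfies Opial's condition and has (O).

In the strongly unsolvable cases, (O) must fail by Theorem 3.1. This proves the last assertion. □

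**Remark 4.2.** Let $E$ be a smooth normed plane that is not strictly convex. The space $\ell_2(E)$ is uniformly smooth. It satisfies Opial's condition, because $z_k\rightharpoonup0$ implies
$$\limsup_k\|z_k-x\|^2=\limsup_k\|z_k\|^2+\|x\|^2.$$
So the HVI is solvable by iteration in $\ell_2(E)$ and strongly unsolvable in $L^2([0,1];E)$. Each of these spaces is finitely representable in the other. Hence solvability cannot be characterized by the moduli of convexity and smoothness.

**Remark 4.3.** We have not determined whether (O) is necessary outside the two classes of Theorem 4.3. Also, scheme (3.2) is a search that establishes solvability, and we claim no rate of convergence for it.

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360.

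[2] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[3] V. Brattka, M. de Brecht, A. Pauly, Closed choice and a uniform low basis theorem, Ann. Pure Appl. Logic 163 (2012), 986–1008.

[4] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[5] R.E. Bruck, A common fixed point theorem for a commuting family of nonexpansive mappings, Pacific J. Math. 53 (1974), 59–71.

[6] L.-C. Ceng, C.-F. Wen, Y. Yao, Iteration approaches to hierarchical variational inequalities for infinite nonexpansive mappings and finding zero points of m-accretive operators, J. Nonlinear Var. Anal. 1 (2017), 213–235.

[7] L.-C. Ceng, J.-C. Yao, Relaxed viscosity approximation methods for fixed point problems and variational inequality problems, Nonlinear Anal. 69 (2008), 3299–3309.

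[8] M.M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[9] M.M. Day, Uniform convexity III, Bull. Amer. Math. Soc. 49 (1943), 745–750.

[10] R. DeMarr, Common fixed points for commuting contraction mappings, Pacific J. Math. 13 (1963), 1139–1141.

[11] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

[12] J.P. Gossez, E. Lami Dozo, Some geometric properties related to the fixed point theory for nonexpansive mappings, Pacific J. Math. 40 (1972), 565–573.

[13] A.C. Hansen, On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011), 81–124.

[14] S. Ishikawa, Common fixed points and iteration of commuting nonexpansive mappings, Pacific J. Math. 80 (1979), 493–501.

[15] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

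[16] W.A. Kirk, A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly 72 (1965), 1004–1006.

[17] T.C. Lim, Characterizations of normal structure, Proc. Amer. Math. Soc. 43 (1974), 313–319.

[18] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), no. 4; arXiv:1506.05127.

[19] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[20] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

[21] T. Suzuki, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl. 2005 (2005), 103–123.

[22] T. Suzuki, Common fixed points of commutative semigroups of nonexpansive mappings, arXiv:math/0404428.

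[23] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[24] H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.
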